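# The Running Time of the Alive Particle Filter, and a Filter with Infinitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alive particle filter avoids collapse by simulating until $N$ particles survive. We ask whether a large enough $N$ makes its expected running time finite. Each moment of the cost of a time step is either infinite for every $N$, or asymptotically as large as the law of large numbers suggests. The first case occurs in approximate Bayesian computation (ABC) for linear Gaussian hidden Markov models (HMMs). For these we identify the tail index and determine exactly when it stays bounded in $N$. We then observe that the filter never sums over its population, so the population can be infinite and computed on demand. The resulting algorithm is unbiased and terminates on every model. We characterize the weightings of the population for which the expected running time is always finite. For explicit weights we obtain time-uniform bounds on cost and error, including in models where the alive filter can fail to terminate.

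**Key Words:** Particle Filters, Feynman-Kac Formulae, Running Time, Heavy Tails.

## 1 Introduction

Consider a Markov chain $\{X_n\}_{n\ge1}$ on Borel spaces $\mathsf E_n$, started from a fixed $x_0$, whose kernels $M_n$ can be simulated. Let $G_n$ be the indicator of a measurable set $\mathsf B_n\subseteq\mathsf E_n$, whose points are called alive. For bounded measurable $\varphi$, put

$$\gamma_n(\varphi)=\mathbb E\Big[\varphi(X_n)\prod_{p<n}G_p(X_p)\Big],\qquad \eta_n(\varphi)=\frac{\gamma_n(\varphi)}{\gamma_n(1)},\qquad \hat\eta_n(\varphi)=\frac{\eta_n(G_n\varphi)}{\eta_n(G_n)} .$$

By a *model* we mean any such sequence for which the normalizing constants $\mathcal Z_n=\gamma_n(G_n)$ are all positive. Examples include ABC approximations of HMMs and rare-event problems.

The alive particle filter of Jasra et al. (2013) simulates at time $n$ until $N$ particles are alive; see also Le Gland & Oudjane (2006), Amrein & Künsch (2011) and Del Moral et al. (2015). This takes a random number $T_n$ of draws, and $T_n/N\to1/\eta_n(G_n)$ in probability. One might expect very long steps to require that all the particles be unlucky, so that $T_n$ gains moments as $N$ grows. This is false in general, and the defect can be repaired. We prove the following.

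1. For each $s>0$, either $\mathbb E[T_n^s]=\infty$ for all $N$, or $\mathbb E[(T_n/N)^s]\to\eta_n(G_n)^{-s}$ (Theorem 3.1).
2. Consider a linear Gaussian HMM with state matrix $A$ and observation matrix $H$. For $n\ge3$, the tail index of $T_n$ grows linearly in $N$ if $\ker HA\subseteq\ker HA^2$, and is bounded in $N$ otherwise (Theorem 3.2). There are stable models with $\mathbb E[T_3]=\infty$ for every $N$.
3. The filter can be run with infinitely many particles carrying fixed weights $w_1\ge w_2\ge\cdots>0$. Its expected running time is finite on every model if and only if every iterate of $v\mapsto v/\sum_{i>v}w_i$ grows subexponentially (Theorem 3.3).
4. Explicit weights give the nominal cost and the usual asymptotic variance on every model (Proposition 3.2). Time-uniform cost and error bounds hold under assumptions that allow states from which survival is impossible (Theorem 3.4).

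Jasra et al. (2013) control the moments of $T_n$, and prove a time-uniform error bound, when $M_n(x,\mathsf B_n)$ is bounded below. Sherlock et al. (2026) note that the expected running time can be infinite. They cap the work while retaining unbiasedness, which gives up the guarantee of survival. The time-uniform bounds of Caffarel et al. (2024) allow non-compact spaces but assume positive potentials. We are not aware of earlier results of the types 1-3.

The new algorithm borrows from several sources. Evaluating an infinite discrete measure only where it is needed is retrospective sampling (Papaspiliopoulos & Roberts 2008), which appears in recursive form in Teh et al. (2006). Resampling by rejection is studied in Schmon et al. (2019), and sampling with backtracking goes back at least to Sinclair & Jerrum (1989). Paige et al. (2014) give a different filter whose population is not fixed in advance.

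Section 2 presents an example and the algorithms. Section 3 contains the results, and Section 4 applies them to specific models. Section 5 concludes. Technical lemmas are proved in two appendices.

## 2 Motivating Example and Algorithm

### 2.1 Motivating Example

Consider the HMM

$$Z_n=AZ_{n-1}+V_n,\qquad Y_n=HZ_n+W_n, \tag{1}$$

with $Z_0$ fixed and independent noises $V_n\sim\mathcal N(0,\Sigma_v)$, $W_n\sim\mathcal N(0,\Sigma_w)$. Both covariances are positive definite. Given data $\{y_n\}$ and a tolerance $\epsilon>0$, the ABC approximation takes $X_n=(Z_n,Y_n)$ and $\mathsf B_n=\{(z,y):|y-y_n|<\epsilon\}$.

The *delay line* is the case on $\mathbb R^3$ with

$$Ae_3=e_2,\quad Ae_2=e_1,\quad Ae_1=0,\quad H=e_1^\top,\quad \Sigma_v=\mathrm{diag}(1,1,\sigma^2),\quad\Sigma_w=1. \tag{2}$$

A huge third coordinate does not harm a particle at the next observation. Such a particle becomes the parent of the whole next generation with a probability that depends on $N$, but not on the size of the coordinate. The step after that is then extremely long. Thus one unlucky particle is enough.

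### 2.2 Alive Filter

At time $p$, the alive filter repeatedly picks one of $N-1$ stored particles uniformly and moves it with $M_p$. It stops at the $N$th alive draw, which is draw number $T_p$, and stores the first $N-1$ alive draws. It estimates $\mathcal Z_n$ by

$$\hat{\mathcal Z}_n=\prod_{p=1}^n\frac{N-1}{T_p-1}. \tag{3}$$

### 2.3 Reserve Filter

Fix $N\ge2$ and a probability vector $w_1\ge w_2\ge\cdots\ge0$. Each time $p\geq1$ has slots $(p,1),(p,2),\dots$, initially empty. Put $\xi_0^i=x_0$ for all $i$.

> **Algorithm 1.** For $p=1,2,\dots$, call Fill$(p,i)$ for $i=1,\dots,N$. Let $T_p$ be the number of draws from $M_p$ made in these $N$ calls.
>
> **Fill$(p,i)$.** Repeat the following until $x\in\mathsf B_p$, and then store $\xi_p^i=x$.
> 1. Sample an index $j$ with probability $w_j$.
> 2. If $p>1$ and slot $(p-1,j)$ is empty, call Fill$(p-1,j)$.
> 3. Sample $x$ from $M_p(\xi_{p-1}^j,\cdot)$.

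The estimates are (3) and $\hat\eta_n^N(\varphi)=N^{-1}\sum_{i\le N}\varphi(\xi_n^i)$. The running time $\mathcal C_n$ is the total number of draws from $M_1,\dots,M_n$ made by the end of step $n$.

Taking $w_i=1/(N-1)$ for $i<N$ gives the alive filter, with $\mathcal C_n=T_1+\dots+T_n$. When all $w_i>0$ we call Algorithm 1 the *reserve filter*.

#### 2.3.1 Some Remarks

During a long step, the reserve filter keeps meeting empty slots. It therefore recruits new parents and, if necessary, more remote ancestors. Earlier generations must be kept in memory for this purpose.

For real $v>0$, write

$$\bar w(v)=\sum_{i>v}w_i,\qquad \chi(v)=v/\bar w(v).$$

Our explicit weights have parameters $\kappa\in(0,\frac12]$ and $r\in(0,1]$:

$$w_i=\frac{1-\kappa}N\quad(i\le N),\qquad \bar w(i)=\kappa\,(N/i)^r\quad(i\ge N). \tag{4}$$

With probability $1-\kappa$ the index is uniform on $\{1,\dots,N\}$. Otherwise it is $\lceil NU^{-1/r}\rceil$, with $U$ uniform on $(0,1)$. These weights are non-increasing, by convexity and because $w_{N+1}\le\kappa r/N$. They satisfy $\sum_iw_i^2\le w_1\le1/N$, and $\bar w(v)\ge\kappa v^{-r}$ for $v\ge1$.

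## 3 Theoretical Results

### 3.1 Assumptions and Notations

Let $R_p(x,dy)=M_p(x,dy)G_p(y)$ and $R_{p,k}=R_{p+1}\cdots R_k$, with $R_{p,p}$ the identity. Then $h_{p,k}=R_{p,k}(1)$ is the probability of surviving from time $p$ to time $k$. We have $\eta_p(G_p)=\mathcal Z_p/\mathcal Z_{p-1}$, where $\mathcal Z_0=1$. The $k$th iterate of $\chi$ is written $\chi^{\circ k}$, and matrix norms are spectral norms.

Give each slot its own independent sequence of random seeds. This defines, by induction on $p$, the content $\xi_p^i$ of every slot and the number $\tau_p^i$ of draws from $M_p$ needed to fill it, whether or not the slot is ever requested. Let $\mathscr F_p$ be generated by the seeds of all slots up to time $p$. Put

$$\mu_p=\sum_iw_i\delta_{\xi_p^i},\qquad q_p=\mu_{p-1}R_p(1),\qquad \phi_p=\mu_{p-1}R_p/q_p .$$

Both $q_p$ and $\phi_p$ are $\mathscr F_{p-1}$-measurable, and $q_1=\mathcal Z_1$. Each call of Fill is a rejection sampler. Hence, on $\{q_p>0\}$,

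$$\text{given }\mathscr F_{p-1},\text{ the pairs }(\xi_p^i,\tau_p^i),\ i\ge1,\text{ are i.i.d. with law }\phi_p\otimes\mathcal Geo(q_p). \tag{5}$$

Suppose that all $w_i>0$. If $\mu_{p-1}(h_{p-1,n})>0$, then $q_p>0$ and $\phi_p(h_{p,n})>0$, so $\mu_p(h_{p,n})>0$ almost surely. By induction, **the reserve filter completes every step almost surely, on every model.**

Some results use the following assumptions.

- **(A1)** $M_p(x,\mathsf B_p)>0$ for all $p$ and $x$.
- **(A2)** There are $m\ge1$ and $c\in(0,1]$ such that $\mathcal Z_{2m}\ge c$, and $h_{p,p+2m}\ge c\,h_{p,p+m}$ on $\mathsf B_p$ for all $p\ge1$.
- **(A3)** For the same $m$, there is $\delta\in(0,1]$ such that, for all $p\ge1$ and $x,y\in\mathsf B_p$,
$$h_{p,p+m}(y)\,R_{p,p+m}(x,\cdot)\ge\delta\,h_{p,p+m}(x)\,R_{p,p+m}(y,\cdot).$$

We use (A1) only for the alive filter, where it is no real restriction. If $M_{p+1}(\cdot,\mathsf B_{p+1})$ vanishes on a set of positive $\hat\eta_p$-measure, then for every $N$ all the stored particles can land in that set, and the filter runs forever.

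Assumption (A2) says that a path which has survived $m$ steps has probability at least $c$ of surviving $m$ more. Assumption (A3) is a mixing condition conditional on survival. Both allow $h_{p,p+m}$ to vanish. Condition $(M_1)$ of Jasra et al. (2013) implies all three, with $m=1$.

### 3.2 Moments of the Alive Filter

The technical results for this section and the next are in Appendix A.

**Theorem 3.1.** *Assume (A1), and let $n\ge1$ and $s>0$. Suppose that the alive filter has $\mathbb E[T_n^s]<\infty$ for some $N=N_0\ge2$. Then the same holds for all $N\ge N_0$, and*

$$\lim_{N\to\infty}\mathbb E[(T_n/N)^s]=\eta_n(G_n)^{-s}.$$

*Proof.* By (5), $q_nT_n/N$ is conditionally an average of $N$ i.i.d. variables with mean 1 and $j$th moment at most $j!$. So $\mathbb E[(q_nT_n/N)^s|\mathscr F_{n-1}]$ lies between positive constants depending only on $s$, and tends to 1 uniformly in the value of $q_n$. It is therefore enough to prove the claims with $1/q_n$ in place of $T_n/N$, and we may take $n\ge2$.

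By Lemma B.1(i), $q_n\to\eta_n(G_n)$ in probability. Let $\mathsf A=\{q_n<\eta_n(G_n)/3\}$. It remains to show that $\mathbb E[q_n^{-s};\mathsf A]$ is finite and tends to 0.

Put $k=N_0-1$ and $K=N-1$. Let $\tilde{\mathbb P}$ be the law in Lemma A.1, under which the first $k$ particles form an alive filter by themselves. Let $\mathscr G$ be generated by these $k$ particles at all times, and let $q_n'$ be their own hit probability at time $n$. Since $q_n\ge q_n'/K$, the lemma gives

$$\mathbb E[q_n^{-s};\mathsf A]\le K^{kn+s}\,\tilde{\mathbb E}\big[(q_n')^{-s}\,\tilde{\mathbb P}(\mathsf A|\mathscr G)\big]. \tag{6}$$

By hypothesis $\tilde{\mathbb E}[(q_n')^{-s}]$ is finite, and it does not depend on $K$. This proves finiteness.

The relation $q_p\phi_p=\mu_{p-1}R_p$ gives the algebraic identity

$$q_1\cdots q_j-\mathcal Z_j=\sum_{p=1}^{j-1}q_1\cdots q_p\,(\mu_p-\phi_p)(h_{p,j}).$$

Let $u=\mathcal Z_n/(2n)$. Suppose that $|(\mu_p-\phi_p)(h_{p,j})|\le u$ for all $p<j\le n$. Then $q_1\cdots q_j/\mathcal Z_j\in[\frac12,\frac32]$ for all $j\le n$, so $\mathsf A$ does not occur.

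Under $\tilde{\mathbb P}$, given $\mathscr G$ and the past, the other $K-k$ particles at time $p$ are i.i.d. with law $\phi_p$. When $k/K\le u/2$, Hoeffding's inequality therefore gives $\tilde{\mathbb P}(\mathsf A|\mathscr G)\le2n^2e^{-Ku^2/2}$. Hence (6) tends to 0. ∎

**Remark 3.1.** The *tail index* $\alpha_n(N)=\sup\{s\ge0:\mathbb E[T_n^s]<\infty\}$ is thus non-decreasing in $N$. The next question is whether it tends to infinity.

### 3.3 Tail Index for Linear Gaussian Models

For the model (1), assume $HA\ne0$. Write $K=N-1$ and

$$\Sigma=H\Sigma_vH^\top+\Sigma_w,\qquad P=(\Sigma_v^{-1}+H^\top\Sigma_w^{-1}H)^{-1},\qquad F=A-\Sigma_vH^\top\Sigma^{-1}HA,$$

$$J=\Sigma^{-1/2}HA,\qquad \lambda=\|JPJ^\top\|,\qquad \ell(z)=\tfrac12|Jz|^2,\qquad |z|_P^2=z^\top P^{-1}z .$$

Note that $F=A$ on $\ker J=\ker HA$.

**Theorem 3.2.** *For $n\ge2$, the tail index $\alpha_n(N)$ of the alive filter is positive, finite and non-increasing in $n$. It does not depend on the data, on $\epsilon$ or on $Z_0$. Moreover:*

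*(i) $\alpha_2(N)=K/\lambda$ and, with $\beta=\min\{K,(K-1)/\lambda\}$,*

$$\alpha_3(N)=\big\|JF(P^{-1}+\beta J^\top J)^{-1}F^\top J^\top+K^{-1}JPJ^\top\big\|^{-1}.$$

*(ii) If $\ker HA\subseteq\ker HA^2$, there are $c_n>0$ such that $c_nK\le\alpha_n(N)\le K/\lambda$ for all $N$.*

*(iii) Otherwise, for all $n\ge3$ and all $N$,*

$$\alpha_n(N)\le\alpha_\star:=\min\big\{|z|_P^2:\ HAz=0,\ |\Sigma^{-1/2}HA^2z|=1\big\}<\infty,$$

*and $\alpha_3(N)\uparrow\alpha_\star$ as $N\to\infty$.*

*Proof.* For an array $\mathbf z=(z_p^i)_{1\le p<n,\,1\le i\le K}$, set $z_0^i=0$ and $\ell_p=\min_i\ell(z_p^i)$. Define

$$I(\mathbf z)=\sum_{p=1}^{n-1}\sum_{i=1}^K\min_j\Big\{\ell(z_{p-1}^j)-\ell_{p-1}+\tfrac12|z_p^i-Fz_{p-1}^j|_P^2\Big\}. \tag{7}$$

Lemma A.2 states that

$$\alpha_n(N)=\min\{I(\mathbf z):\ell_{n-1}\ge1\}\in(0,\infty). \tag{8}$$

This does not involve the data, $\epsilon$ or $Z_0$. Inserting a first generation of zeros shows that $\alpha_{n+1}(N)\le\alpha_n(N)$.

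(i) For positive definite $\Gamma$ and $B\ne0$,

$$\min\{\tfrac12x^\top\Gamma^{-1}x:\tfrac12|Bx|^2\ge b\}=b/\|B\Gamma B^\top\|. \tag{9}$$

This gives $\alpha_2(N)=K/\lambda$.

Now let $n=3$. Once the first generation is fixed, the $K$ second-generation terms in (7) are separate copies of one minimization. We may therefore take all the $z_2^i$ equal to one point $z'$, with one parent $z=z_1^1$.

Fix $z$ and $\ell_1\in[0,\ell(z)]$. By (9), the other first-generation particles cost at least $(K-1)\ell_1/\lambda$, and this is attained. The terms involving $\ell_1$ are then

$$(K-1)\ell_1/\lambda+K(\ell(z)-\ell_1).$$

Their minimum over $\ell_1$ is $\beta\ell(z)$. When $K=1$, necessarily $\ell_1=\ell(z)$, which agrees with $\beta=0$. Thus

$$\alpha_3(N)=\min\Big\{\tfrac12z^\top(P^{-1}+\beta J^\top J)z+\tfrac K2|z'-Fz|_P^2:\ \ell(z')\ge1\Big\}.$$

Apply (9) with $x=(z,z'-Fz)$ and $B=(JF,\ J)$.

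(ii) Here $JF$ vanishes on $\ker J$, so $|JFz|\le d|Jz|$ for some $d$ and all $z$. In each generation $p$, some summand of (7) is at most $I/K$. The corresponding particle $z'$ and its parent $z$ satisfy $\ell(z)\le\ell_{p-1}+I/K$ and $\ell(z'-Fz)\le\lambda I/K$. Therefore

$$\sqrt{\ell_p}\le\sqrt{\ell(z')}\le d\sqrt{\ell_{p-1}}+(d+\sqrt\lambda)\sqrt{I/K}.$$

Since $\ell_0=0$, the lower bound follows with

$$c_n=\Big[(d+\sqrt\lambda)\sum_{j=0}^{n-2}d^j\Big]^{-2}. \tag{10}$$

The upper bound is $\alpha_n\le\alpha_2$.

(iii) As $K\to\infty$, the matrix $(P^{-1}+\beta J^\top J)^{-1}$ decreases to $P^{1/2}\Pi P^{1/2}$, where $\Pi$ is the orthogonal projection onto $\ker(JP^{1/2})$. By (i), $1/\alpha_3(N)$ decreases to $\max\{|JFz|^2:Jz=0,\ |z|_P\le1\}$. This equals $1/\alpha_\star$, because $F=A$ on $\ker J$. Finally, $\alpha_n\le\alpha_3$ for $n\ge3$. ∎

The heavy tail also affects almost every individual run.

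**Corollary 3.1.** *Suppose that the data are bounded and that $F$ has spectral radius less than 1. Then, for every $N$, the alive filter almost surely satisfies*

$$\liminf_{n\to\infty}\frac{\log\mathcal C_n}{\log n}\ge\frac1{\alpha_3(N)}.$$

*Proof.* Given its parent $z$ and its accepted observation $y$, a new state has law $\mathcal N(Fz+PH^\top\Sigma_w^{-1}y,P)$. The accepted observations are bounded. Choose a norm in which $F$ contracts by a factor $\theta<1$, and let $b_p$ be the largest norm of a stored state at time $p$. Then $b_p\le\theta b_{p-1}+\zeta_p$, where the $\zeta_p$ are i.i.d. and integrable.

By the strong law, $\limsup_n n^{-1}\sum_{p\le n}b_p\le b$ for a deterministic $b>0$. Call $p$ *good* if it is a multiple of 3 and $b_p\le7b$. Almost surely, for all large $n$, there are at least $n/7$ good times $p\le n-3$.

Fix $u>0$, and let $\mathbf z^*$ attain (8) for $n=3$. After a good time $p$, the estimates (14) of Lemma A.2 hold for the next two generations with uniform constants. Integrate them over the unit ball centred at $\sqrt{(1+u)\log t}\,\mathbf z^*$. On this ball, $I$ and $\ell_2$ differ from their central values by $O(\sqrt{\log t})$. Hence, for large $t$,

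$$\mathbb P(T_{p+3}>t\,|\,\mathscr F_p)\ge\tfrac12\,\mathbb P\big(q_{p+3}\le\tfrac1{2t}\,\big|\,\mathscr F_p\big)\ge t^{-(1+2u)\alpha_3(N)}.$$

Take $t=n^{1/((1+3u)\alpha_3(N))}$. The probability that $T_{p+3}\le t$ at each of the first $\lceil n/7\rceil$ good times is at most $\exp(-n^{u/(1+3u)}/7)$. Apply the Borel-Cantelli lemma and let $u\to0$. ∎

### 3.4 Choice of Weights

We turn to Algorithm 1 with general weights. The technical results are in Appendix B. An infinite population guarantees termination, but a finite mean requires more.

**Theorem 3.3.** *Fix $N\ge2$ and a non-increasing probability vector $w$. The following are equivalent.*

*(a) $\mathbb E[\mathcal C_n]<\infty$ for every model and every $n$.*

*(b) $\mathbb E[\mathcal C_n^s]<\infty$ for every model, every $n$ and every $s>0$.*

*(c) All $w_i>0$ and, for every $k\ge1$, $\log\chi^{\circ k}(v)=o(v)$ as $v\to\infty$.*

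*Proof.* When all $w_i>0$, the function $\chi$ is increasing, $\chi(v)\ge v$ and $\chi(v)/v\to\infty$. So for large $v$ we have $4\chi\le\chi^{\circ2}$ and $\chi\le(\chi/2)^{\circ2}$, and hence

$$(4\chi)^{\circ k}(v)\le\chi^{\circ2k}(v),\qquad\chi^{\circ k}(v)\le(\chi/2)^{\circ2k}(v). \tag{11}$$

(c)⇒(b). Apply Lemma B.1(ii) with $p=1$, $k=n$ and $f=1$. By (11) and (c), it gives a deterministic bound $(q_1\cdots q_n)^{-1}\le e^{o(t)}$ which holds with probability at least $1-ne^{-t}$. Thus $(q_1\cdots q_n)^{-1}$ has all moments. By Lemma B.2, so does $\mathcal C_n$.

(b)⇒(a) is immediate.

(a)⇒(c). Consider the model on $\{0,1\}$ in which $X_1=1$ with probability $a\le\frac12$ and the state never changes afterwards. Both states are alive at all times except time $n$, when only state 1 is alive. If $w$ has finite support and $n=2$, then $\mathbb P(q_2=0)>0$ and (a) fails. So assume that all $w_i>0$.

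Put $b_0=a$ and $b_p=\mu_p(\{1\})$, so that $q_n=b_{n-1}$. For $1\le p<n$ we have $b_p=\sum_iw_i\xi_p^i$, where the $\xi_p^i$ are conditionally i.i.d. Bernoulli$(b_{p-1})$.

Suppose that $b_{p-1}\le t/v\le\frac12$. The variables $\xi_p^i$ with $i\le v$ all vanish with probability at least $e^{-2t}$. Independently, by Markov's inequality, $\sum_{i>v}w_i\xi_p^i\le2(t/v)\bar w(v)$ with probability at least $\frac12$. Therefore

$$\mathbb P\Big(b_p\le\frac t{\chi(v)/2}\,\Big|\,\mathscr F_{p-1}\Big)\ge\tfrac12e^{-2t}.$$

Take $v$ large, $t=av$ and $n=2k+1$. Applying this bound $2k$ times and using (11) gives

$$\mathbb E[1/q_n]\ge4^{-k}e^{-4kav}\,\chi^{\circ k}(v)/(av).$$

If (c) fails, there are $k$ and $u>0$ such that $\chi^{\circ k}(v)\ge e^{uv}$ along a sequence $v\to\infty$. Choosing $a<u/(4k)$ gives $\mathbb E[\mathcal C_n]\ge N\,\mathbb E[1/q_n]=\infty$. ∎

**Remark 3.2.** Condition (c) holds for the weights (4). It also holds for $w_i\propto\exp\{-(\log i)^b\}$ with $b>1$, since then $\log\chi^{\circ k}(v)=O((\log v)^{b^k})$. It fails for $w_i\propto\exp(-i^b)$, however small $b>0$ is, since the second iterate is already superexponential.

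### 3.5 Normalizing Constant

We use two classical identities for the number $T$ of Bernoulli$(q)$ trials needed for $N$ successes (see Haldane 1945, and Appendix C of Jasra et al. 2013):

$$\mathbb E\Big[\frac{N-1}{T-1}\Big]=q\quad(N\ge2),\qquad\mathbb E\Big[\frac{(N-1)(N-2)}{(T-1)(T-2)}\Big]=q^2\quad(N\ge3).$$

Write $\hat q_p=(N-1)/(T_p-1)$.

#### 3.5.1 Unbiasedness

**Proposition 3.1.** *On every model, the reserve filter has $\hat{\mathcal Z}_n>0$ almost surely, and $\mathbb E[\hat{\mathcal Z}_n\hat\eta_n^N(\varphi)]=\gamma_n(G_n\varphi)$ for bounded measurable $\varphi$.*

*Proof.* Positivity holds because every $T_p$ is finite. By (5), $T_p$ is conditionally independent of the particles at time $p$. So, for $\nu=\mu_p$ or $\nu=\hat\eta_p^N$ and bounded $f$,

$$\mathbb E[\hat q_p\,\nu(f)|\mathscr F_{p-1}]=q_p\phi_p(f)=\mu_{p-1}(R_pf).$$

Apply this for $p=n,n-1,\dots,1$. ∎

In particular, $\hat{\mathcal Z}_n$ can be used in particle marginal Metropolis-Hastings (Andrieu et al. 2010).

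#### 3.5.2 Asymptotic Cost and Variance

**Proposition 3.2.** *Use the weights (4) with $r$ fixed and $\kappa=1/N$. On every model, as $N\to\infty$,*

$$\frac{\mathbb E[\mathcal C_n]}N\to\sum_{p=1}^n\frac1{\eta_p(G_p)},\qquad N\,\mathrm{Var}\Big(\frac{\hat{\mathcal Z}_n}{\mathcal Z_n}\Big)\to\sum_{p=1}^n\Big\{\frac{\hat\eta_p(h_{p,n}^2)}{\hat\eta_p(h_{p,n})^2}-\eta_p(G_p)\Big\}.$$

*Under (A1), the alive filter has the same limiting variance.*

*Proof.* Let $D=q_1\cdots q_n$. By Lemma B.1(i), $\mathbb P(D<\mathcal Z_n/2)$ is exponentially small in $N$. By Corollary B.1, $\mathbb E[D^{-2}]$ is at most polynomial in $N$. The Cauchy-Schwarz inequality gives $\mathbb E[D^{-1};D<\mathcal Z_n/2]\to0$.

Each $(q_p\cdots q_k)^{-1}$ with $k\le n$ is at most $D^{-1}$ and converges in probability, so it converges in mean. The first limit now follows from Lemma B.2, because $\bar w(N)=1/N$.

For the variance, $\hat{\mathcal Z}_p\mu_p(h_{p,n})$ is a martingale running from $\mathcal Z_n$ to $\hat{\mathcal Z}_n$. By (5), its $p$th increment has conditional variance

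$$\hat{\mathcal Z}_{p-1}^2\Big\{\mathrm{Var}(\hat q_p|\mathscr F_{p-1})\,\phi_p(h_{p,n})^2+\mathbb E[\hat q_p^2|\mathscr F_{p-1}]\,\mathrm{Var}_{\phi_p}(h_{p,n})\sum_iw_i^2\Big\}.$$

The two identities above give $\mathrm{Var}(\hat q_p|\mathscr F_{p-1})=\mathbb E[\hat q_p(1-\hat q_p)/(T_p-2)|\mathscr F_{p-1}]$. For both filters, $N\sum_iw_i^2\to1$ and $T_p/N\to1/\eta_p(G_p)$ in probability. Hence $N$ times the displayed expression is bounded and converges in probability to

$$\mathcal Z_p^2\big\{\hat\eta_p(h_{p,n}^2)-\eta_p(G_p)\hat\eta_p(h_{p,n})^2\big\}.$$

Take expectations, sum over $p$ and use $\mathcal Z_n=\mathcal Z_p\hat\eta_p(h_{p,n})$. ∎

### 3.6 Time-Uniform Bounds

A request for a reserve particle can cascade back through many generations. The next result shows that the total cost can nevertheless stay linear in the horizon.

**Theorem 3.4.** *Assume (A2). Use the weights (4) with $r\le1/(7m)$ and $\kappa^m\le c^{3/2}/10$. There are $N_0$ and $C$, depending only on $(m,c,\kappa)$, such that*

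$$\mathbb E[\mathcal C_n]\le CNn\qquad\text{for all }N\ge N_0,\ n\ge1.$$

*If (A3) also holds, there is $C'$, depending only on $(m,c,\kappa,\delta)$, such that for all $N\ge N_0$ and bounded measurable $\varphi$,*

$$\sup_{n\ge1}\mathbb E\big[|\hat\eta_n^N(\varphi)-\hat\eta_n(\varphi)|^2\big]^{1/2}\le\frac{C'\|\varphi\|_\infty}{\sqrt N}.$$

*Proof.* **Step 1: a drift inequality.** Put

$$\Lambda_p=1/\phi_p(h_{p,p+m})\ge1,\qquad D_p=q_{p+1}\cdots q_{p+m}\le1,\qquad L=D_p/\Lambda_{p+m}.$$

Both $D_p$ and $L$ have the form treated in Lemma B.1 with $k=p+m$, for $f=1$ and $f=h_{p+m,p+2m}$ respectively. Given $\mathscr F_{p-1}$, the mean of $D_p$ is $1/\Lambda_p$. The mean of $L$ is $\phi_p(h_{p,p+2m})$, which is at least $c/\Lambda_p$ by (A2).

Since $(1+r)^m\le7/6$, Corollary B.1 gives $\mathbb E[L^{-3}|\mathscr F_{p-1}]\le C_1^2\Lambda_p^{7/2}$, where $C_1\ge1$ depends only on $(m,c,\kappa)$. By Cauchy-Schwarz,

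$$\mathbb E[\Lambda_{p+m}^{3/2}/D_p\,|\,\mathscr F_{p-1}]=\mathbb E[D_p^{1/2}L^{-3/2}|\mathscr F_{p-1}]\le C_1\Lambda_p^{5/4}. \tag{12}$$

If $\Lambda_p\ge C_1^4$, this is at most $\Lambda_p^{3/2}$.

If $\Lambda_p<C_1^4$, consider the event $\{D_p\le2/\Lambda_p,\ L\ge c/(2\Lambda_p)\}$. On it, $D_p^{1/2}L^{-3/2}\le4c^{-3/2}\Lambda_p$. By Lemma B.1(i), its complement has conditional probability at most $4\exp\{-c^2N/(2mC_1^8)\}$. By Cauchy-Schwarz and the bound on $\mathbb E[L^{-3}|\mathscr F_{p-1}]$, the complement contributes at most 1 to (12) once $N\ge N_0$.

In both cases,

$$\mathbb E[\Lambda_{p+m}^{3/2}/D_p\,|\,\mathscr F_{p-1}]\le5c^{-3/2}\Lambda_p^{3/2}. \tag{13}$$

**Step 2: a uniform moment.** By (12) and Jensen's inequality, $\mathbb E[\Lambda_{p+m}^{3/2}]\le C_1\mathbb E[\Lambda_p^{3/2}]^{5/6}$. For $p\le m$ we have $1/\Lambda_p\ge q_2\cdots q_p\phi_p(h_{p,p+m})$. The right side has mean $\mathcal Z_{p+m}/\mathcal Z_1\ge c$, so Corollary B.1 bounds $\mathbb E[\Lambda_p^{3/2}]$ for these $p$. Hence $\sup_p\mathbb E[\Lambda_p^{3/2}]\le C_2$, with $C_2$ depending only on $(m,c,\kappa)$.

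**Step 3: the cost.** Let $p\ge2$ and $(j-1)m\le k-p<jm$. Then $q_p\cdots q_k\ge\prod_{i=0}^{j-1}D_{p-1+im}$. Iterating (13) gives $\mathbb E[(q_p\cdots q_k)^{-1}]\le C_2(5c^{-3/2})^j$. Therefore

$$\sum_{k\ge p}\kappa^{k-p}\,\mathbb E[(q_p\cdots q_k)^{-1}]\le mC_2\sum_{j\ge1}\kappa^{(j-1)m}(5c^{-3/2})^j\le10\,mC_2\,c^{-3/2}.$$

The case $p=1$ reduces to $p=2$, because $q_1\ge c$ is deterministic. Lemma B.2 now gives the bound on $\mathbb E[\mathcal C_n]$.

**Step 4: the error.** We use the standard telescoping decomposition (Del Moral 2004, Chapter 7):

$$\phi_n(\varphi)-\hat\eta_n(\varphi)=\sum_{p=1}^{n-1}\Delta_p,\qquad\Delta_p=\frac{\mu_p(R_{p,n}\varphi)}{\mu_p(h_{p,n})}-\frac{\phi_p(R_{p,n}\varphi)}{\phi_p(h_{p,n})}.$$

Fix $p$ and write $h=h_{p,n}$. Let $\omega$ be the oscillation of $R_{p,n}\varphi/h$ on $\mathsf B_p\cap\{h>0\}$. The chain conditioned to survive until time $n$ has $m$-step kernels $R_{j,j+m}(x,dy)h_{j+m,n}(y)/h_{j,n}(x)$. By (A3), each row of such a kernel dominates $\delta^2$ times any other row. Hence

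$$\omega\le2\|\varphi\|_\infty(1-\delta^2)^{\lfloor(n-p)/m\rfloor}.$$

Let $f=R_{p,n}\varphi-h\,\phi_p(R_{p,n}\varphi)/\phi_p(h)$. Then $\phi_p(f)=0$, $|f|\le\omega h$ on $\mathsf B_p$, and $\Delta_p=\mu_p(f)/\mu_p(h)$. Thus $|\Delta_p|\le\omega$ and

$$\Delta_p\,\phi_p(h)=(\mu_p-\phi_p)(f)-\Delta_p\,(\mu_p-\phi_p)(h).$$

Since $\sum_iw_i^2\le1/N$, it follows that

$$\mathbb E[\Delta_p^2|\mathscr F_{p-1}]\le\frac{4\omega^2}N\,\frac{\phi_p(h^2)}{\phi_p(h)^2}\le\frac{4\omega^2\Lambda_p}{N\delta^2}.$$

For the last inequality, use $h_{p,p+m}\le h\le1$ when $n-p\le m$. When $n-p>m$, $h$ vanishes wherever $h_{p,p+m}$ does, and by (A3) the ratio $h/h_{p,p+m}$ varies by a factor of at most $1/\delta$ on the rest of $\mathsf B_p$.

Take expectations using Step 2, and sum over $p$ with Minkowski's inequality. Finally, (5) shows that $\hat\eta_n^N(\varphi)-\phi_n(\varphi)$ has $\mathbb L_2$ norm at most $\|\varphi\|_\infty/\sqrt N$. ∎

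## 4 Examples

### 4.1 Linear Gaussian Models

The filtering experiments of Jasra et al. (2013) use (1) in one dimension, with $A=1$ and $H=2$. Theorem 3.2(ii) applies with $d=\Sigma_w/(4\Sigma_v+\Sigma_w)<1$. By (10), the tail index is of order $N$ uniformly in time.

Partial observation typically leads to the other case. If $A$ is invertible, then $\ker HA\subseteq\ker HA^2$ says that $\ker H$ is $A$-invariant. So every observable model with invertible $A$ and $\ker H\ne\{0\}$ has a tail index that is bounded in $N$ for $n\ge3$.

For the delay line (2), we have $P=\mathrm{diag}(\frac12,1,\sigma^2)$, $J=e_2^\top/\sqrt2$ and $JF=e_3^\top/\sqrt2$. Also $F$ is nilpotent. Theorem 3.2(i) gives

$$\alpha_3(N)=\frac2{\sigma^2+1/(N-1)} .$$

If $\sigma^2\ge2$, the alive filter therefore has $\mathbb E[T_n]=\infty$ for all $n\ge3$, all $N$, all $\epsilon$ and all data. For bounded data, Corollary 3.1 shows that almost surely $\mathcal C_n\ge n^{\sigma^2/2}$ for all large $n$.

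Compare the reserve filter on the same model, again with bounded data. Given $X_p$, the future observations are independent. The variables $X_{p+3},X_{p+4},\dots$ are independent of $(X_p,Y_{p+1},Y_{p+2})$, and their probabilities of being alive are bounded below. So (A2) and (A3) hold with $m=3$ and $\delta=1$. Theorem 3.4 gives $\mathbb E[\mathcal C_n]\le CNn$, with an error of order $N^{-1/2}$ at all times.

### 4.2 Finite Models with Dead Ends

Let the model be time-homogeneous on a finite set $\mathsf E$. An alive path of $|\mathsf E|$ steps repeats a state, so it can be prolonged indefinitely. Hence (A2) holds for any $m\ge|\mathsf E|$. Theorem 3.4 thus gives a bounded expected cost per step on every such model, even when the alive filter can fail to terminate.

Suppose in addition that the alive states from which survival can be prolonged indefinitely form one aperiodic communicating class of the kernel $R_p$. For large $m$, all the non-zero rows of $R_{p,p+m}$ indexed by alive states then have the same support. So (A3) holds as well.

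## 5 Summary

Increasing $N$ makes long steps of the alive filter rare, but need not make their mean finite. An infinite population computed on demand removes this defect on every model, exactly when its weights satisfy Theorem 3.3(c). Unbiasedness is preserved, and with the weights of Proposition 3.2 there is no first-order loss in cost or variance.

Several points remain open. At a fixed horizon, the events behind the heavy tails are exponentially rare in $N$, so short simulations may not reveal them. We have made no numerical study and have not optimized the constants. Theorem 3.2 does not decide the moment of order exactly $\alpha_n(N)$. Finally, (A2) does not hold for general linear Gaussian models, where our guarantees for the reserve filter concern a fixed horizon.

## Appendix A Technical Results for the Alive Filter

Let $K=N-1$ and $\boldsymbol\xi_p=(\xi_p^1,\dots,\xi_p^K)$. For non-empty $\mathsf S\subseteq\{1,\dots,K\}$, put

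$$\phi_p^{\mathsf S}=\frac{\sum_{j\in\mathsf S}R_p(\xi_{p-1}^j,\cdot)}{\sum_{j\in\mathsf S}R_p(1)(\xi_{p-1}^j)} .$$

For $1\le k\le K$, let $\tilde{\mathbb P}$ be the law of the chain that draws $\boldsymbol\xi_p$ from $(\phi_p^{\{1,\dots,k\}})^{\otimes k}\otimes\phi_p^{\otimes(K-k)}$. This resembles the conditional particle filter of Andrieu et al. (2010), with a smaller alive filter in place of the frozen path.

**Lemma A.1.** *Under (A1), $\mathbb P(\boldsymbol\xi_p\in\cdot)\le\binom Kk^{p-1}\tilde{\mathbb P}(\boldsymbol\xi_p\in\cdot)$ for all $p\ge1$.*

*Proof.* The two laws agree at $p=1$. For $p\ge2$, expand $\phi_p^{\otimes k}$ as a sum over $k$-tuples of parents. Each tuple lies in some set $\mathsf S$ of size $k$, and restricting to $\mathsf S$ can only decrease the denominator. Hence

$$\phi_p^{\otimes K}\le\sum_{|\mathsf S|=k}(\phi_p^{\mathsf S})^{\otimes k}\otimes\phi_p^{\otimes(K-k)}.$$

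Integrate against the law of $\boldsymbol\xi_{p-1}$ under $\mathbb P$. By exchangeability, every $\mathsf S$ contributes the same measure as $\{1,\dots,k\}$. Then apply the induction hypothesis. ∎

**Lemma A.2.** *In the setting of Section 3.3, let $\pi$ be the joint density of the hidden states $\mathbf z$ of the stored particles at times $1,\dots,n-1$. Then*

$$\log\pi(\mathbf z)=-I(\mathbf z)+O(1+|\mathbf z|),\qquad\log q_n=-\ell_{n-1}+O(1+|\mathbf z|). \tag{14}$$

*For fixed $n$, $N$ and $\epsilon$, the constants are uniform over bounded sets of data and of initial populations. Consequently (8) holds.*

*Proof.* Integrate a Gaussian density over the ball $|y-y_p|<\epsilon$. This shows that $\log R_p(1)(z)=-\ell(z)+O(1+|z|)$. It also shows that the log-density of the next hidden state $z'$ under $R_p(z,\cdot)$ is

$$-\tfrac12(z'-Az)^\top\Sigma_v^{-1}(z'-Az)-\tfrac12(Hz')^\top\Sigma_w^{-1}Hz'+O(1+|z'|).$$

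On completing the square, the quadratic part becomes $-\ell(z)-\frac12|z'-Fz|_P^2$.

The conditional density of each particle is a ratio of two sums of $K$ such terms. Each sum is within a factor $K$ of its largest term. Replacing the bounded initial states by 0 changes the logarithm by $O(1+|\mathbf z|)$. This proves (14).

The functions $I$ and $\ell_{n-1}$ are continuous and homogeneous of degree 2. If $I(\mathbf z)=0$, then $\mathbf z=0$, by induction on $p$. So $I$ is bounded below by a positive multiple of $|\mathbf z|^2$. Since $J\neq0$, the minimum $\alpha$ in (8) exists and lies in $(0,\infty)$.

By (14),

$$\mathbb E[q_n^{-s}]=\int\exp\{s\ell_{n-1}-I(\mathbf z)+O(1+|\mathbf z|)\}\,d\mathbf z .$$

If $s<\alpha$, then $I-s\ell_{n-1}\ge(1-s/\alpha)I$, so the integral converges. If $s>\alpha$, then $s\ell_{n-1}-I$ exceeds a positive multiple of $|\mathbf z|^2$ on an open cone, so it diverges. As in the proof of Theorem 3.1, $T_n$ and $1/q_n$ have finite moments of the same orders. ∎

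## Appendix B Technical Results for General Weights

Throughout this appendix, either all $w_i>0$ or (A1) holds. Thus every $q_p$ is almost surely positive.

**Lemma B.1.** *Let $1\le p\le k$ and let $f:\mathsf E_k\to[0,1]$ be measurable. Put $L=q_{p+1}\cdots q_k\,\phi_k(f)$ and $a=\phi_p(R_{p,k}f)$.*

*(i) We have $\mathbb E[L|\mathscr F_{p-1}]=a$ and, for $k>p$ and $u>0$,*

$$\mathbb P(|L-a|\ge u\,|\,\mathscr F_{p-1})\le2\exp\Big\{-\frac{2u^2}{(k-p)w_1}\Big\}.$$

*In particular, as $w_1\to0$, $q_k\to\eta_k(G_k)$ and $\phi_k(f)\to\hat\eta_k(f)$ in probability.*

*(ii) If all $w_i>0$, then for $t>0$, on $\{a>0\}$,*

$$\mathbb P\big(4t/L\le(4\chi)^{\circ(k-p)}(4t/a)\,\big|\,\mathscr F_{p-1}\big)\ge1-(k-p)e^{-t}.$$

*Proof.* Let $f_j=R_{j,k}f$ and $L_j=q_{p+1}\cdots q_j\,\phi_j(f_j)$. Then $L_p=a$, $L_k=L$, and $L_j$ is $\mathscr F_{j-1}$-measurable. Moreover,

$$L_{j+1}=q_{p+1}\cdots q_j\,\mu_j(f_j).$$

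(i) By (5), $(L_j)$ is a martingale. By Hoeffding's lemma, the conditional moment generating function of each increment at $\theta$ is at most $\exp(\theta^2\sum_iw_i^2/8)\le\exp(\theta^2w_1/8)$. This gives the inequality. The limits follow by taking $p=1$ and forming ratios.

(ii) Condition on $\mathscr F_{j-1}$. Put $b=\phi_j(f_j)$ and $S_l=\sum_{i\le l}f_j(\xi_j^i)$. Since $0\le f_j\le1$,

$$\phi_j(e^{-f_j})\le1-(1-e^{-1})b\le e^{-b/2}.$$

So $\exp(lb/2-S_l)$ is a non-negative supermartingale in $l$, starting from 1. By the maximal inequality, with probability at least $1-e^{-t}$ we have $S_l\ge lb/2-t$ for all $l$.

On this event, with $v=4t/b$, we have $S_l\ge\frac b4\,\#\{i:v<i\le l\}$ for all $l$. Because the weights are non-increasing, summation by parts gives

$$\mu_j(f_j)=\sum_l(w_l-w_{l+1})S_l\ge\tfrac b4\,\bar w(4t/b).$$

Since $b\ge L_j$, it follows that $L_{j+1}\ge\frac14L_j\,\bar w(4t/L_j)$. Equivalently, $4t/L_{j+1}\le4\chi(4t/L_j)$. Take a union bound over $j$ and use the monotonicity of $\chi$. ∎

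**Corollary B.1.** *Use the weights (4) and let $j=k-p$. For $s>0$ there is $C$, depending only on $j$ and $s$, such that*

$$\mathbb E[L^{-s}|\mathscr F_{p-1}]\le C\,(\kappa^ja)^{-s(1+r)^j}.$$

*Proof.* Put $\rho=(1+r)^j\le2^j$. For $v\ge1$ we have $4\chi(v)\le(4/\kappa)v^{1+r}$. By induction, $(4\chi)^{\circ j}(v)\le((4/\kappa)^jv)^\rho$. So, for $t\ge1$, Lemma B.1(ii) gives

$$\mathbb P\big(L^{-1}>(4^{j+1}t/(\kappa^ja))^\rho\,\big|\,\mathscr F_{p-1}\big)\le je^{-t}.$$

Integrate this tail. ∎

**Lemma B.2.** *For every $n\ge1$,*

$$N\sum_{p=1}^n\mathbb E[q_p^{-1}]\le\mathbb E[\mathcal C_n]\le N\sum_{1\le p\le k\le n}\bar w(N)^{k-p}\,\mathbb E[(q_p\cdots q_k)^{-1}].$$

*If $(q_1\cdots q_n)^{-1}$ has all moments, then so does $\mathcal C_n$.*

*Proof.* Let $\mathsf S_p$ be the set of $i$ such that slot $(p,i)$ is filled by the end of step $n$. Let $\mathcal T_p=\sum_{i\in\mathsf S_p}\tau_p^i$ and $\mathcal T_{n+1}=0$. Then $\mathcal C_n=\sum_{p\le n}\mathcal T_p$. The lower bound follows from $\mathcal T_p\ge T_p$.

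The algorithm does not read the seeds of a slot before requesting it. So the event $\{i\in\mathsf S_p\}$ is determined by the seeds of the other slots. Given $\mathscr F_{p-1}$, it is therefore independent of the indices and draws made in slot $(p,i)$. Summing over $i$ gives

$$\mathbb E[\mathcal T_p|\mathscr F_{p-1}]=\mathbb E\big[|\mathsf S_p|\,\big|\,\mathscr F_{p-1}\big]/q_p .$$

For $p<n$, $|\mathsf S_p|-N$ is at most the number of draws from $M_{p+1}$ whose parent index exceeds $N$. By the same independence, and Wald's identity within each slot, this number has conditional mean $\bar w(N)\,\mathbb E[\mathcal T_{p+1}|\mathscr F_p]$ given $\mathscr F_p$. Also $|\mathsf S_n|=N$. Hence, for every $\mathscr F_{p-1}$-measurable $U\ge0$,

$$\mathbb E[U\mathcal T_p]\le N\,\mathbb E[U/q_p]+\bar w(N)\,\mathbb E[(U/q_p)\mathcal T_{p+1}].$$

Iterating from $U=1$ proves the upper bound.

For the last claim, use backward induction, starting from $|\mathsf S_n|=N$. Suppose that $|\mathsf S_p|$ has all moments. For every integer $j\ge1$, the same independence gives

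$$\mathbb E\Big[\max_{i\in\mathsf S_p}(\tau_p^i)^j\Big]\le\mathbb E\Big[\sum_{i\in\mathsf S_p}(\tau_p^i)^j\Big]\le j!\,\mathbb E\big[|\mathsf S_p|\,q_p^{-j}\big]<\infty .$$

So $\mathcal T_p\le|\mathsf S_p|\max_{i\in\mathsf S_p}\tau_p^i$ has all moments. The same is then true of $|\mathsf S_{p-1}|\le N+\mathcal T_p$. ∎
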